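\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\begin{document}
\begin{frontmatter}

\title{Uniform V-cycle convergence with one sweep of damped distributive
relaxation for mixed finite-element discretizations of the Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the monolithic multigrid V-cycle for the no-slip Stokes equations
converges uniformly with a single sweep of distributive Jacobi relaxation per
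level, provided that the relaxation is suitably damped. The result holds on
nested, shape-regular, uniformly or locally refined meshes of Lipschitz polygons
and polyhedra. It covers stabilized equal-order elements and, if every element
has an interior vertex, the lowest-order Taylor--Hood elements. When the pressure
update has a small enough weight on all levels, including the coarsest, the cycle
is an energy-norm contraction for every velocity weight in the usual stability
range of Jacobi relaxation. When the rediscretized coarsest problem is solved
exactly, convergence is uniform if first the velocity weight and then the
pressure weight are chosen small enough. The thresholds for the weights, which we
do not compute, and the bound on the convergence factor are independent of the
mesh size, the number of levels and the inf-sup constant of the domain. The proof
uses neither elliptic regularity nor commutativity of the discrete operators, and
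the intermediate levels need not be stable.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Monolithic multigrid methods for the Stokes equations relax and coarsen the
velocity and the pressure together. They go back to the distributive relaxation
of Brandt and Dinar \cite{BD}, which has since been adapted to finite elements
(see, for example, \cite{WC,HM}), and they are normally run with very few sweeps
of a pointwise relaxation scheme. For the Poisson equation, theory supports this
practice. The V-cycle converges uniformly with one sweep of damped Jacobi
relaxation \cite{BH}, and it does so without elliptic regularity and on locally
refined meshes \cite{Xu,BP,BY,CNX}. For the Stokes equations, the evidence for
such cycles comes mainly from experiments and from local Fourier analysis (LFA).

He and MacLachlan \cite{HM} used LFA to compare block-structured relaxation
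schemes for two stabilized $Q_1-Q_1$ discretizations and the $Q_2-Q_1$
discretization. For the stabilized discretizations on periodic grids, the most
efficient scheme was a form of distributive weighted Jacobi (DWJ) relaxation.
Their results also show what a smoothing analysis leaves undecided. The smoothing
factor does not predict convergence for $Q_2-Q_1$. With Dirichlet conditions,
under which the commutation relation behind distributive relaxation fails at the
boundary, a measured factor of $0.32$ rises to as much as $0.7$. With Galerkin
coarsening of the Poisson-stabilized discretization, every DWJ V-cycle that they
tested diverged.

This raises two questions. Can a V-cycle with one sweep of DWJ converge uniformly
for the no-slip problem on general meshes, as it does for the Poisson equation?
If so, which of the usual ingredients are needed: commuting operators, stable
coarse levels, elliptic regularity, or a good inf-sup constant for the domain?

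Most convergence proofs for monolithic multigrid combine a smoothing property
with an approximation property \cite{Ver,BS,SZ,BLS,JRWZ,JLWZ}. Distributive
schemes are treated in this way in \cite{Wit,Ols}. This approach gives
convergence of W-cycles or variable V-cycles on quasi-uniform meshes when the
number of sweeps is sufficiently large. We know of two kinds of results for a
single sweep. Chen \cite{Chen} proves V-cycle convergence when the discretely
divergence-free spaces are nested and relaxation solves saddle-point problems on
patches; see also \cite{KM}. None of the discretizations in \cite{HM} has this
nesting. Notay \cite{Not} proves two-grid convergence with one damped Jacobi
sweep for an algebraically transformed system. Separately, block preconditioners
that are robust to a small inf-sup constant have recently been constructed for
slender and perforated domains \cite{SKKM,Xin1}.

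Our conclusions are as follows. We consider DWJ, scaled by the lumped pressure
mass matrix, on shape-regular hierarchies with uniform or local refinement. We
assume a local stability inequality on the finest and coarsest levels only, and
verify it for the three discretizations of \cite{HM} and their analogues on
simplices and in three dimensions (for Taylor--Hood elements, when each element
has an interior vertex). Theorem~\ref{thm:main} shows that every
$V(\nu_1,\nu_2)$ cycle with $\nu_1+\nu_2\ge1$ contracts the error by a factor
$1-c\sigma$ if the pressure weight $\sigma$, used on all levels, is below a
threshold. The velocity weight need only satisfy the usual condition for Jacobi
relaxation. Theorem~\ref{thm:exact} treats the cycle with an exact solve of the
rediscretized coarsest problem. For small $\sigma$, this cycle converges uniformly
if the velocity weight is also small, or if $\nu_1=\nu_2$ and the coarsest Schur
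complement underestimates the finest one by a factor less than two. In both
theorems, the domain enters the constants only through local properties of the
meshes, the coarsest of which must resolve the geometry. Thus, with enough
damping, the first question has a positive answer, and of the ingredients listed
in the second, only stability of the coarsest level is used. We do not compute
the thresholds, and we do not claim that the LFA-optimal pressure weights of
\cite{HM} lie below them.

The proof rests on a different reading of the distribution operator. The pressure
Laplacian in that operator is usually introduced to make the transformed system
triangular. We use instead that it gives each pressure correction a vanishing
local mean. Corrections from different levels are then almost orthogonal, and
together they precondition the Schur complement of the finest level. Relaxation
with a difference operator was used in a similar spirit for operators of negative
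order in \cite{BLP}. We combine this observation with subspace correction theory
\cite{Xu,BY}, and with the separation of a fast velocity iteration from a slow
pressure iteration that is familiar from inexact Uzawa methods \cite{BWY,BPV}.

Section~\ref{sec:disc} introduces the discretizations, and Section~\ref{sec:prel}
proves the multilevel estimates. Section~\ref{sec:dwj} defines the cycle and
proves the contraction theorem. Section~\ref{sec:exact} treats the exact
coarsest-grid solve and discusses variants and cost. Section~\ref{sec:concl}
concludes.

\section{Discretizations}\label{sec:disc}

Let $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz
polytope, and consider
\[
-\Delta u+\nabla p=f,\quad \nabla\cdot u=0\quad\text{in }\Omega,
\qquad u=0\quad\text{on }\partial\Omega .
\]
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of
$L^2(\Omega)$, adding a subscript for a subdomain, and set
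\[
a(u,v)=(\nabla u,\nabla v),\qquad |v|_a=\|\nabla v\|,\qquad
b(v,q)=-(\nabla\cdot v,q).
\]

Let $\T_0,\dots,\T_L$ be conforming meshes of closed simplices or parallelotopes.
The mesh $\T_\ell$ is obtained by subdividing some elements of $\T_{\ell-1}$, with
parallelotopes cut parallel to their facets. Put $h_K=|K|^{1/d}$, let $h_0$ be the
function equal to $h_K$ on each $K\in\T_0$, and let $h_\ell=2^{-\ell}h_0$. The
spaces $\V_\ell\subset H^1_0(\Omega)^d$ and $\Q_\ell\subset H^1(\Omega)$ are
continuous Lagrange spaces of fixed positive degrees on $\T_\ell$. They are
nested, and we identify their members with coefficient vectors. The system matrix
and Schur complement on level $\ell$ are
\begin{equation}\label{eq:sys}
\mathcal{L}_\ell=\begin{pmatrix}A_\ell&B_\ell^T\\ B_\ell&-C_\ell\end{pmatrix},
\qquad S_\ell=B_\ell A_\ell^{-1}B_\ell^T+C_\ell ,
\end{equation}
where $A_\ell$, $B_\ell$ and $C_\ell$ represent $a$, $b$ and a stabilization form
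$c_\ell$. The form of $S_\ell$ is denoted by $s_\ell$, so that
$s_\ell(q,q)=\sup_{v\in\V_\ell}b(v,q)^2/|v|_a^2+c_\ell(q,q)$. The task is to solve
a consistent system with matrix $\mathcal{L}_L$. We make three assumptions.
\begin{itemize}
\item[(A1)] The meshes are uniformly shape regular. If $K\in\T_{\ell-1}$ is
subdivided, then $K$ and its children have diameters uniformly comparable with
$h_\ell|_K$.
\item[(A2)] Each $c_\ell$ is a sum of symmetric positive semidefinite element
forms $c_{\ell,K}$, $K\in\T_\ell$, with
$c_{\ell,K}(q,q)\le C_c\,h_K^2\|\nabla q\|_K^2$.
\item[(A3)] For $\ell=0$ and $\ell=L$, all $q\in\Q_\ell$ satisfy
$\sum_{K\in\T_\ell}h_K^2\|\nabla q\|_K^2\le C_s\,s_\ell(q,q)$.
\end{itemize}
Assumption (A1) holds for the standard uniform refinements. It also covers every
conforming newest-vertex bisection refinement $\T_L$ of a mesh $\T_0$ satisfying
the matching condition of \cite{Ste}, if $\T_\ell$ is obtained by stopping all
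bisections at generation $d\ell$. No mesh is required to be quasi-uniform.

We call a constant \emph{local} if it depends only on $d$, the polynomial degrees,
the constants in (A1)--(A3), and the numbers $\chi$ and $\nu$ of
Section~\ref{sec:relax}. The symbols $\lesssim$ and $\simeq$ hide local constants.

For an element $K$ of a given mesh, $\widehat K$ is the union of the elements of
that mesh that meet $K$. Since $\Omega$ is Lipschitz, $\widehat K$ consists of
boundedly many elements of comparable size, connected through facets. Hence, the
Poincar\'e inequality on $\widehat K$ and the estimates for Scott--Zhang
interpolation \cite{ScZ} hold with local constants.

\subsection{Stabilized equal-order discretizations}

For $Q_1-Q_1$ or $P_1-P_1$ elements, the Poisson-stabilized and projection
stabilized \cite{DB} discretizations of \cite{HM} use, respectively,
\[
c_{\ell,K}(p,q)=\beta h_K^2(\nabla p,\nabla q)_K
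\qquad\text{and}\qquad
c_{\ell,K}(p,q)=(p-\bar p_K,q-\bar q_K)_K ,
\]
where $\beta>0$ and $\bar q_K$ is the mean of $q$ over $K$. In both cases,
$c_{\ell,K}(q,q)$ is comparable with $h_K^2\|\nabla q\|_K^2$, which gives (A2) and
(A3). Moreover, $c_0\ge c_L$ on $\Q_0$. On the levels $0<\ell<L$, we may instead
use Galerkin coarsening, $c_\ell=c_L$. This choice satisfies (A2), although it
loses stability as $L-\ell$ grows.

\subsection{Stable Taylor--Hood discretizations}

For $Q_2-Q_1$ and $P_2-P_1$ elements, $c_\ell=0$, and (A3) is a local form of the
inequality of Bercovier and Pironneau \cite{BPi}. It holds if every element of
$\T_0$ has a vertex inside $\Omega$, a property that refinement preserves. We
recall the argument.

On simplices, take $v=\sum_e(e\cdot\nabla q)\,e\,\varphi_e$, where $e$ runs over
the edge vectors not contained in $\partial\Omega$ and $\varphi_e$ is the
quadratic edge bubble. Then $b(v,q)=(v,\nabla q)=\sum_e(e\cdot\nabla
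q)^2\int\varphi_e$, and each element has $d$ independent edges in this sum.

On parallelotopes, each interior velocity node is the centre of a face $F$ of some
dimension between $0$ and $d$. Let $v$ at that node be $(\operatorname{diam}F)^2$
times the tangential gradient of $q$ along $F$. The tensor-product Simpson rule is
exact for $v\cdot\nabla q$ and has only nonnegative terms. The terms from faces
through an interior vertex of $K$ control $\nabla q$ on $K$.

In both cases, $b(v,q)$ is bounded below, and $|v|_a^2$ is bounded above, by
multiples of $\sum_Kh_K^2\|\nabla q\|_K^2$ that depend only on shape regularity.
This proves (A3).

\section{Multilevel preliminaries}\label{sec:prel}

\subsection{Definitions and notations}

For $\ell\ge1$, let $U_\ell$ be the union of the subdivided elements of
$\T_{\ell-1}$. Let $\Omega_\ell$ be $U_\ell$ together with two surrounding layers
of elements of $\T_{\ell-1}$. Let $\V_\ell^\circ$ be the span of the nodal basis
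functions of $\V_\ell$ whose nodes lie in $U_\ell$. For uniform refinement,
$\Omega_\ell=\overline\Omega$ and $\V_\ell^\circ=\V_\ell$.

Let $\{\phi_i\}$ be the Bernstein basis of $\Q_\ell$, which for degree one consists
of the hat functions. It is a nonnegative partition of unity. The lumped mass
matrix $W_\ell=\operatorname{diag}\big((1,\phi_i)\big)$ defines an inner product
$\langle\cdot,\cdot\rangle_\ell$ on $\Q_\ell$. Its norm is equivalent to the $L^2$
norm element by element, and $\langle q,1\rangle_\ell=(q,1)$.

\begin{definition}\label{def:level}
For $\ell\ge1$, let $D_\ell$ be the diagonal of $A_\ell$ restricted to
$\V_\ell^\circ$. For $z,z'\in\V_\ell^\circ$ and $\psi,\phi\in\Q_\ell$, set
\[
(z,z')_\ell=z^TD_\ell z',\qquad
[\psi,\phi]_\ell=\int_{\Omega_\ell}h_\ell^2\,\nabla\psi\cdot\nabla\phi ,
\]
and define the scaled pressure Laplacian $Y_\ell:\Q_\ell\to\Q_\ell$ by
$\langle Y_\ell\psi,\phi\rangle_\ell=[\psi,\phi]_\ell$. For $\ell=0$, set
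$\V_0^\circ=\V_0$, $(\cdot,\cdot)_0=a$, $[\cdot,\cdot]_0=s_0$ and $Y_0=I$. On all
levels, write $\|z\|_\ell^2=(z,z)_\ell$ and $|\psi|_\ell^2=[\psi,\psi]_\ell$.
\end{definition}

By (A1), $|z|_a\lesssim\|z\|_\ell\simeq\|h_\ell^{-1}z\|$ for $z\in\V_\ell^\circ$
and $\ell\ge1$. Also, every element of $\T_\ell$ has diameter $\gtrsim h_\ell$.

\begin{definition}\label{def:norm}
Write $s=s_L$ and $|p|_s^2=s(p,p)$. Define $\Gamma:\Q_L\to\V_L$ by
$a(\Gamma p,v)=b(v,p)$ for all $v\in\V_L$. The energy norm of an error $e=(u,p)$,
with $p$ taken modulo constants, is given by
\[
\tn{e}^2=|w|_a^2+|p|_s^2,\qquad w=u+\Gamma p .
\]
\end{definition}

Note that $s(p,q)=a(\Gamma p,\Gamma q)+c_L(p,q)$. In particular,
$|\Gamma p|_a\le|p|_s$ and $\tn{e}\simeq|u|_a+|p|_s$.

Finally, let $\mathcal{P}_\ell$ be the space of discontinuous piecewise
polynomials of degree at most $r$ on $\T_\ell$, with $L^2$ projection $\Pi_\ell$.
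The fixed degree $r$ is large enough for the finite-element functions and for the
fields $\xi$ in the proof of Lemma~\ref{lem:dec}. For $\ell\ge1$ and a scalar- or
vector-valued function $g\in L^2(\Omega)$, set
\[
\osc_\ell(g)^2=\sum_{K\in\T_{\ell-1},\ K\subset\Omega_\ell}\
\inf_{c\ \mathrm{constant}}\|g-c\|_{\widehat K}^2 .
\]
The patches in this sum have bounded overlap, so $\osc_\ell(g)\lesssim\|g\|$.

\subsection{Multilevel estimates for the discretization operators}

\begin{lemma}\label{lem:osc}
If $\ell\ge1$, $0\le k\le\ell$ and $g\in\mathcal{P}_k$, then
$\osc_\ell(g)\lesssim2^{-(\ell-k)/2}\|g\|$. Consequently,
\begin{equation}\label{eq:square}
\sum_{\ell=1}^L\osc_\ell(\Pi_\ell g)^2\lesssim\|g\|^2
\qquad\text{for all }g\in L^2(\Omega).
\end{equation}
\end{lemma}

\begin{proof}
The patches have diameter $\simeq h_\ell$, while each $K'\in\T_k$ has diameter
$\gtrsim2^{\ell-k}h_\ell$. On $K'$, both $|g|^2$ and $h_{K'}^2|\nabla g|^2$ are
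$\lesssim\|g\|_{K'}^2/|K'|$. Thus, the patches contained in $K'$ contribute
$\lesssim4^{k-\ell}\|g\|_{K'}^2$ in total. For patches that lie in no single
element of $\T_k$, take $c=0$. These meet $K'$ only within a distance
$\lesssim h_\ell$ of $\partial K'$, in a set of measure $\lesssim2^{k-\ell}|K'|$.
Summing over $K'$ proves the first claim.

Next, write $\Pi_\ell g=\sum_{k\le\ell}g_k$, with $g_0=\Pi_0g$ and
$g_k=(\Pi_k-\Pi_{k-1})g$. The $g_k$ are orthogonal, and
$\osc_\ell(\Pi_\ell g)\lesssim\sum_{k\le\ell}2^{-(\ell-k)/2}\|g_k\|$. Young's
convolution inequality gives \eqref{eq:square}.
\end{proof}

The next lemma replaces the inf-sup condition on $\Omega$. Let
$\|\nabla q\|_{H^{-1}}=\sup_{v\in H_0^1(\Omega)^d}b(v,q)/|v|_a$, so that
$\|\nabla q\|_{H^{-1}}\lesssim\|q\|$. The first part is Verf\"urth's argument
\cite{Ver2}. The second sums local Ne\v{c}as inequalities, as is done on a
different covering in \cite{Xin2}.

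\begin{lemma}\label{lem:norm}
For $\ell\in\{0,L\}$ and $q\in\Q_\ell$, we have
$s_\ell(q,q)\simeq\|\nabla q\|_{H^{-1}}^2$. For all $q\in L^2(\Omega)$, we have
$\inf_{q_0\in\Q_0}\|q-q_0\|\lesssim\|\nabla q\|_{H^{-1}}$.
\end{lemma}

\begin{proof}
Let $I_\ell$ be a Scott--Zhang operator. By (A3), for $v\in H_0^1(\Omega)^d$,
\[
b(v,q)=b(I_\ell v,q)+(v-I_\ell v,\nabla q)\lesssim|v|_a\,s_\ell(q,q)^{1/2}.
\]
Conversely, testing with $h_K^2\nabla q$ times the element bubbles gives
$\sum_Kh_K^2\|\nabla q\|_K^2\lesssim\|\nabla q\|_{H^{-1}}^2$. With (A2), this
proves the equivalence.

For the second claim, choose a ball at the centroid of each interior facet of
$\T_0$, contained in the two adjacent elements and of comparable size. Let $O$ run
over these balls and the interiors of the elements of $\T_0$. These sets are
convex, with bounded aspect ratio and bounded overlap. On such a set, there is
$v_O\in H_0^1(O)^d$ with $-\nabla\cdot v_O=q-\bar q_O$ and
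$|v_O|_a\lesssim\|q-\bar q_O\|_O$ \cite[Lemma III.3.1]{Gal}. For $v=\sum_Ov_O$, we
have $|v|_a^2\lesssim\sum_O\|q-\bar q_O\|_O^2=b(v,q)$. Hence,
\[
\sum_O\|q-\bar q_O\|_O^2\lesssim\|\nabla q\|_{H^{-1}}^2 .
\]
Comparing the means on adjacent elements through the ball between them, we obtain
the same bound for $\sum_{K\in\T_0}\inf_c\|q-c\|_{\widehat K}^2$. The operator
\begin{equation}\label{eq:avg}
\bar J_\ell g=\sum_i\frac{(g,\phi_i)}{(1,\phi_i)}\,\phi_i\in\Q_\ell
\end{equation}
is locally $L^2$-stable and reproduces constants. Thus,
$\|q-\bar J_0q\|_K\lesssim\inf_c\|q-c\|_{\widehat K}$, and we take
$q_0=\bar J_0q$.
\end{proof}

We now show that every block of \eqref{eq:sys} decays between levels, once the
pressures are written in distributed form.

\begin{lemma}\label{lem:int}
Let $0\le k,\ell\le L$, $z\in\V_k^\circ$, $z'\in\V_\ell^\circ$, $\phi\in\Q_k$ and
$\psi\in\Q_\ell$. With $\varepsilon=2^{-|k-\ell|/2}$,
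\begin{align}
|a(z,z')|&\lesssim\varepsilon\,\|z\|_k\|z'\|_\ell,\label{eq:ia}\\
|b(z,Y_\ell\psi)|&\lesssim\varepsilon\,\|z\|_k|\psi|_\ell,\label{eq:ib}\\
|c_{\max(k,\ell)}(Y_k\phi,Y_\ell\psi)|&\lesssim\varepsilon\,|\phi|_k|\psi|_\ell,
\label{eq:ic}\\
|(Y_k\phi,Y_\ell\psi)|&\lesssim\varepsilon\,|\phi|_k|\psi|_\ell
\qquad\text{if }k,\ell\ge1.\label{eq:im}
\end{align}
\end{lemma}

\begin{proof}
The case $k=\ell=0$ follows from the definitions. For $\ell\ge1$ and $g\in L^2$
of the appropriate shape, we claim that
\begin{equation}\label{eq:moment}
|(g,\nabla z')|\lesssim\osc_\ell(g)\|z'\|_\ell,\qquad
|(g,Y_\ell\psi)|\lesssim\osc_\ell(g)|\psi|_\ell .
\end{equation}
For the first bound, expand $z'$ in the nodal basis. The gradient of each basis
function has integral zero and is supported in one of the patches in $\osc_\ell$,
so any constant may be subtracted from $g$ there. For the second, \eqref{eq:avg}
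and Definition~\ref{def:level} give
\[
(g,Y_\ell\psi)=\langle\bar J_\ell g,Y_\ell\psi\rangle_\ell
=[\bar J_\ell g,\psi]_\ell .
\]
For $K\in\T_{\ell-1}$, the inverse inequality and reproduction of constants give
$\|h_\ell\nabla\bar J_\ell g\|_K\lesssim\inf_c\|g-c\|_{\widehat K}$. Thus,
$|\bar J_\ell g|_\ell\lesssim\osc_\ell(g)$, and \eqref{eq:moment} follows.

Taking $g=Y_\ell\psi$ shows that $\|Y_\ell\psi\|\lesssim|\psi|_\ell$ for
$\ell\ge1$. By the inverse inequality, or by (A3) if $\ell=0$, we then have
\begin{equation}\label{eq:inv}
\|h_\ell\nabla Y_\ell\psi\|\lesssim|\psi|_\ell\qquad\text{for all }\ell\ge0 .
\end{equation}

For $k\le\ell$, apply \eqref{eq:moment} and Lemma~\ref{lem:osc} with $g=\nabla z$,
$g=\nabla\cdot z$ and $g=Y_k\phi$. This gives \eqref{eq:ia}, \eqref{eq:ib} and
\eqref{eq:im}. The first and last of these are symmetric in $k$ and $\ell$. For
$k>\ell$, \eqref{eq:inv} gives
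\[
|b(z,Y_\ell\psi)|=|(z,\nabla Y_\ell\psi)|
\le\|h_k^{-1}z\|\,\|h_k\nabla Y_\ell\psi\|
\lesssim2^{\ell-k}\|z\|_k|\psi|_\ell .
\]
For \eqref{eq:ic}, we may assume that $k\le\ell$. The function $Y_\ell\psi$ is
supported on elements of $\T_\ell$ of diameter $\simeq h_\ell$. By (A2) and
\eqref{eq:inv}, the left side of \eqref{eq:ic} is therefore
$\lesssim\|h_\ell\nabla Y_k\phi\|\,\|h_\ell\nabla Y_\ell\psi\|
\lesssim2^{k-\ell}|\phi|_k|\psi|_\ell$.
\end{proof}

The velocity part of the following lemma is classical in substance \cite{BY,CNX}.
We include a proof to show that its constant is local under (A1).

\begin{lemma}\label{lem:dec}
Every $v\in\V_L$ and $p\in\Q_L$ can be written as $v=\sum_{\ell=0}^Lv_\ell$ and
$p=\sum_{\ell=0}^LY_\ell\psi_\ell$, with $v_\ell\in\V_\ell^\circ$,
$\psi_\ell\in\Q_\ell$ and
\[
\sum_\ell\|v_\ell\|_\ell^2\lesssim|v|_a^2,\qquad
\sum_\ell|\psi_\ell|_\ell^2\lesssim|p|_s^2 .
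\]
\end{lemma}

\begin{proof}
\emph{Velocity.} We argue for each component. The Scott--Zhang interpolant has
nodal values $(I_\ell v)(x)=\int_F\mu v$. Here, $F$ is an element or facet of
$\T_\ell$ containing the node $x$, chosen in $\partial\Omega$ if
$x\in\partial\Omega$, and $\mu$ is a polynomial with $|\mu|\lesssim1/|F|$. For
$x\notin U_\ell$, use the same $F$ on levels $\ell$ and $\ell-1$. Then
$v_\ell=(I_\ell-I_{\ell-1})v$ lies in $\V_\ell^\circ$, while $v_0=I_0v$ satisfies
$|v_0|_a\lesssim|v|_a$.

Let $K'\in\T_\ell$, let $F$ be $K'$ or one of its facets, and let $\mu$ be a
polynomial of bounded degree with $|\mu|\lesssim1/|F|$. There is a polynomial field
$\xi$ on $K'$ such that
\begin{equation}\label{eq:rt}
\int_F\mu\,(v-\bar v_{K'})=(\nabla v,\xi)_{K'}\quad\text{for all }v\in H^1(K'),
\qquad\|\xi\|_{K'}\lesssim h_{K'}^{1-d/2}.
\end{equation}
Indeed, if $F$ is a facet, take a Raviart--Thomas field with constant divergence,
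whose normal trace is $\mu$ on $F$ and zero on the other facets. If $F=K'$, take
one with zero normal trace and divergence $\bar\mu_{K'}-\mu$. Such fields exist on
simplices and parallelotopes \cite[Chapter 2]{BBF}, and the bound follows by
scaling.

Now let $x$ be a level-$\ell$ node in a subdivided element $K\in\T_{\ell-1}$. The
functional $v\mapsto v_\ell(x)$ is a sum of boundedly many terms $\int_F\mu v$, with
$F$ an element or facet of $\T_\ell$ in $\widehat K$, and it vanishes on constants.
It is therefore a bounded combination of left sides of \eqref{eq:rt} and of
differences of means over adjacent elements. These differences are covered by
\eqref{eq:rt} as well, with $\mu=1/|F|$ on the common facet. Hence,
$v_\ell(x)=(\nabla v,\xi_x)$, where $\xi_x\in\mathcal{P}_\ell^d$ is supported in
$\widehat K$ and $\|\xi_x\|\lesssim h_K^{1-d/2}$. The functional also vanishes on
affine functions, so $\int\xi_x=0$. Consequently,
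\[
h_K^{d-2}|v_\ell(x)|^2\lesssim\inf_c\|\Pi_\ell\nabla v-c\|_{\widehat K}^2 .
\]
Summing over $x$ gives $\|v_\ell\|_\ell\lesssim\osc_\ell(\Pi_\ell\nabla v)$, and
\eqref{eq:square} completes this part.

\emph{Pressure.} For $g\in L^2(\Omega)$ and $K\in\T_\ell$, let
$\sum_ig_{K,i}\phi_i$ be the $L^2(K)$ projection of $g$ onto $\Q_\ell|_K$. Set
\[
J_\ell g=\sum_i\frac{\sum_{K}(1,\phi_i)_K\,g_{K,i}}{(1,\phi_i)}\,\phi_i .
\]
This is a locally $L^2$-stable projection onto $\Q_\ell$ with
$\int J_\ell g=\int g$, and $J_\ell\Pi_m=J_\ell$ for $m\ge\ell$.

By Lemma~\ref{lem:norm}, $p=q_0+g$ with $q_0\in\Q_0$ and $\|g\|\lesssim|p|_s$. Put
$\psi_0=q_0+J_0g$ and $p_\ell=(J_\ell-J_{\ell-1})g$, so that
$p=\psi_0+\sum_{\ell\ge1}p_\ell$. Since $\psi_0=p-g+J_0g$, the same lemma gives
$|\psi_0|_0\lesssim|p|_s$.

Fix $\ell\ge1$ and let $g_\ell=(I-J_{\ell-1})\Pi_\ell g$. Then
$\|g_\ell\|_K\lesssim\inf_c\|\Pi_\ell g-c\|_{\widehat K}$ for $K\in\T_{\ell-1}$, and
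\[
p_\ell=(J_\ell-J_{\ell-1})g_\ell=\sum_{K\in\T_{\ell-1}}q_K,\qquad
q_K=(J_\ell-J_{\ell-1})(g_\ell 1_K).
\]
If $K$ does not meet $U_\ell$, then $q_K=0$. Otherwise, $q_K$ is supported in
$\widehat K\subset\Omega_\ell$, has integral zero, and satisfies
$\|q_K\|\lesssim\|g_\ell\|_K$. Since $\langle q_K,1\rangle_\ell=0$, the Poincar\'e
inequality gives
$|\langle q_K,\phi\rangle_\ell|\lesssim\|g_\ell\|_K\|h_\ell\nabla\phi\|_{\widehat K}$
for $\phi\in\Q_\ell$. Summing over $K$, we get
\[
|\langle p_\ell,\phi\rangle_\ell|\lesssim\osc_\ell(\Pi_\ell g)\,|\phi|_\ell .
\]
By Riesz representation, there is $\psi_\ell$ with
$|\psi_\ell|_\ell\lesssim\osc_\ell(\Pi_\ell g)$ and
$[\psi_\ell,\phi]_\ell=\langle p_\ell,\phi\rangle_\ell$ for all $\phi$. This means
that $p_\ell=Y_\ell\psi_\ell$, and \eqref{eq:square} completes the proof.
\end{proof}

\section{The V-cycle with distributive relaxation}\label{sec:dwj}

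\subsection{DWJ relaxation}\label{sec:relax}

For $\ell\ge1$, extend $D_\ell^{-1}$ by zero to the velocity unknowns outside
$\V_\ell^\circ$. Let $X_\ell$ be a diagonal matrix with
$0\le X_\ell\le\chi D_\ell^{-1}$ for a fixed $\chi$, and put
$G_\ell=X_\ell B_\ell^T$. Given a residual $(r_u,r_p)$ and positive weights
$\alpha_1,\alpha_2,\omega$, one sweep of DWJ computes the update
\begin{equation}\label{eq:dwj}
\begin{aligned}
\delta\hat u&=\alpha_1^{-1}D_\ell^{-1}r_u,\\
\delta\hat p&=\alpha_2^{-1}W_\ell^{-1}(r_p-B_\ell\delta\hat u),
\end{aligned}
\qquad
\begin{pmatrix}\delta u\\ \delta p\end{pmatrix}
=\omega\begin{pmatrix}I&G_\ell\\0&-Y_\ell\end{pmatrix}
\begin{pmatrix}\delta\hat u\\ \delta\hat p\end{pmatrix}.
\end{equation}
For bilinear pressures in the interior of a uniform square mesh, $W_\ell=h^2I$ and
$Y_\ell$ is the pressure stiffness matrix. With $X_\ell=I$, \eqref{eq:dwj} is then
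the scheme of \cite{HM}. We call
\[
\tau=\omega/\alpha_1\qquad\text{and}\qquad\sigma=\omega/\alpha_2
\]
the velocity weight and the pressure weight. The usual stability condition for
Jacobi relaxation is that, for some $\kappa<2$,
\begin{equation}\label{eq:jac}
\tau\,|z|_a^2\le\kappa\,\|z\|_\ell^2
\qquad\text{for all }z\in\V_\ell^\circ,\ 1\le\ell\le L .
\end{equation}
For $Q_1$ velocities on square meshes, the LFA-optimal weight $\tau=8/9$ satisfies
\eqref{eq:jac} with $\kappa=4/3$.

On the coarsest level, we put $G_0=A_0^{-1}B_0^T$, choose a weight $\sigma_0$, and
compute
\begin{equation}\label{eq:coarse}
v=A_0^{-1}r_u,\qquad S_0\psi=r_p-B_0v,\qquad
\delta u=v+\sigma_0G_0\psi,\qquad\delta p=-\sigma_0\psi .
\end{equation}
All pressure residuals annihilate constants, so $\psi$ exists and is unique up to
a constant by (A3). For $\sigma_0=1$, \eqref{eq:coarse} is an exact solve with
$\mathcal{L}_0$.

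On every level,
\begin{equation}\label{eq:G}
\|G_\ell\psi\|_\ell\lesssim|\psi|_\ell .
\end{equation}
This is clear for $\ell=0$. For $\ell\ge1$, it follows from the bound on $X_\ell$
and from $b(z,\psi)=(z,\nabla\psi)\lesssim\|z\|_\ell|\psi|_\ell$ for
$z\in\V_\ell^\circ$.

We use the standard $V(\nu_1,\nu_2)$ cycle for the matrices $\mathcal{L}_\ell$,
with finite-element interpolation and its transpose as the grid-transfer
operators. Throughout, $\nu=\nu_1+\nu_2\ge1$, and $E$ denotes the
error-propagation operator.

\subsection{Representation of the cycle}

Number the steps of the cycle in the order in which they are performed. Let
$\ell(j)$ be the level of step $j$, and let $j_0$ be the coarsest step. Each level
$\ell\ge1$ occurs $\nu$ times. Set
$(\tau_j,\sigma_j,\omega_j)=(\tau,\sigma,\omega)$ for $j\ne j_0$, and
$(\tau_j,\sigma_j,\omega_j)=(1,\sigma_0,1)$ for $j=j_0$. Writing
$v_j=\omega\,\delta\hat u$ and $\psi_j=\alpha_2\,\delta\hat p$ in \eqref{eq:dwj},
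and dropping the level index on $G$ and $Y$, we see that step $j$ adds the
correction $(v_j+\sigma_jG\psi_j,\,-\sigma_jY\psi_j)$.

Let $e=(u,p)$ be the initial iterate minus the solution, and let $w=u+\Gamma p$.
The initial residual consists of the functionals $-a(w,\cdot)$ and
$s(p,\cdot)-b(w,\cdot)$. An earlier step $i$ enters the residual at step $j$
through the matrix on the finer of the two levels. With
$c_{ij}=c_{\max(\ell(i),\ell(j))}$, step $j$ therefore satisfies
\begin{align}
&\tau_j^{-1}(v_j,z)_{\ell(j)}+\sum_{i<j}a(v_i,z)
+\sum_{i<j}\sigma_i\big(a(G\psi_i,z)-b(z,Y\psi_i)\big)=-a(w,z),\label{eq:s1}\\
&[\psi_j,\phi]_{\ell(j)}+\omega_j^{-1}b(v_j,Y\phi)+\sum_{i<j}b(v_i,Y\phi)\notag\\
&\qquad+\sum_{i<j}\sigma_i\big(b(G\psi_i,Y\phi)+c_{ij}(Y\psi_i,Y\phi)\big)
=s(p,Y\phi)-b(w,Y\phi),\label{eq:s2}
\end{align}
for all $z\in\V_{\ell(j)}^\circ$ and $\phi\in\Q_{\ell(j)}$. To obtain
\eqref{eq:s2}, we have tested the pressure equation with $Y\phi$. This determines
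$\psi_j$ up to the kernel of $|\cdot|_{\ell(j)}$. That kernel does not affect the
correction, apart from a constant pressure on level~$0$.

Let $\mathbf{V}$ be the Hilbert sum over $j$ of the spaces $\V_{\ell(j)}^\circ$, and
let $\mathbf{Q}$ be that of the spaces $\Q_{\ell(j)}$ modulo these kernels. The
summands carry the inner products of Definition~\ref{def:level}, and both sum
norms are written $|\cdot|$. Equip $\V_L$ with $a$ and $\Q_L/\mathbb{R}$ with $s$,
and let $*$ denote adjoints in these inner products. Define
\[
\Sigma_V\bv=\sum_jv_j,\qquad\Sigma_Q\bpsi=\sum_jY\psi_j,\qquad
\bsig=\operatorname{diag}(\sigma_j).
\]
From here on, $c$ and $C$ are positive constants that depend only on local
constants and on $\omega$, $\tau$ and $\kappa$. The symbol $O(t)$ stands for an
operator of norm at most $Ct$.

\begin{lemma}\label{lem:rep}
We have $|\Sigma_V^*w|\simeq|w|_a$ and $|\Sigma_Q^*p|\simeq|p|_s$. The cycle maps
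$(w,p)$ to $(w^+,p^+)$, where
\begin{align}
M\bv+N_1\bsig\bpsi&=-\Sigma_V^*w,&
\bpsi+N_2\bv+N_3\bsig\bpsi&=\Sigma_Q^*(p-\Gamma^*w),\label{eq:rep}\\
w^+&=w+\Sigma_V\bv+N_4\bsig\bpsi,&
p^+&=p-\Sigma_Q\bsig\bpsi.\label{eq:out}
\end{align}
The operators $M,N_1,\dots,N_4$ are independent of $\bsig$ and have norm at most
$C$. Moreover, $M$ and $N_2$ are block lower triangular, and $N_1$ and $N_3$ are
strictly so.
\end{lemma}

\begin{proof}
By the Schur test, a block matrix is bounded independently of $L$ if its $(j,i)$
block has norm $\lesssim2^{-|\ell(i)-\ell(j)|/2}$. Thus, \eqref{eq:ia} bounds
$\Sigma_V$. Likewise, \eqref{eq:im} bounds $\sum_{j\ne j_0}Y\psi_j$ in $L^2$, and
Lemma~\ref{lem:norm} then bounds $\Sigma_Q$. By Lemma~\ref{lem:dec}, we can write
$w=\Sigma_V\bv$ with $|\bv|\lesssim|w|_a$. Hence,
$|w|_a^2\le|\Sigma_V^*w||\bv|\lesssim|\Sigma_V^*w||w|_a$. The lower bound for
$\Sigma_Q^*$ follows in the same way.

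Equations \eqref{eq:rep} are \eqref{eq:s1} and \eqref{eq:s2}, and
$N_4\bpsi=\sum_jG\psi_j-\Gamma\Sigma_Q\bpsi$. The bounds follow from
Lemma~\ref{lem:int}, \eqref{eq:G} and the Schur test.
\end{proof}

\subsection{Convergence with a weighted pressure update on all levels}

The operator $E_A=I-\Sigma_VM^{-1}\Sigma_V^*$ propagates the error of the Jacobi
V-cycle for the vector Laplacian. We first recall its standard analysis.

\begin{lemma}\label{lem:poisson}
If \eqref{eq:jac} holds, then $\|M^{-1}\|\le C$ and $\|E_A\|\le\delta$, where
$\delta=1-c<1$.
\end{lemma}

\begin{proof}
By \eqref{eq:jac},
\[
2(M\bv,\bv)_{\mathbf V}-|\Sigma_V\bv|_a^2
=\sum_j\big(2\tau_j^{-1}\|v_j\|_{\ell(j)}^2-|v_j|_a^2\big)\ge c|\bv|^2 .
\]
This bounds $M^{-1}$. If $M\bv=-\Sigma_V^*w$, it also gives
$|w+\Sigma_V\bv|_a^2\le|w|_a^2-c|\bv|^2$. Finally,
$|w|_a\lesssim|M\bv|\le C|\bv|$ by Lemma~\ref{lem:rep}.
\end{proof}

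\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)} and $\nu_1+\nu_2\ge1$. Fix $\omega>0$ and a velocity weight
$\tau>0$ satisfying \eqref{eq:jac}. There are $\sigma_*>0$ and $c>0$, depending
only on local constants and on $\omega,\tau,\kappa$, such that the
$V(\nu_1,\nu_2)$ cycle with $\sigma_0=\sigma\in(0,\sigma_*]$ satisfies
\[
\tn{Ee}\le(1-c\sigma)\tn{e}\qquad\text{for all }e .
\]
\end{theorem}

\begin{proof}
Here, $\bsig=\sigma I$. For $\sigma=0$, the system \eqref{eq:rep} has a bounded
inverse, by Lemma~\ref{lem:poisson}. For small $\sigma$, a Neumann series gives
\[
\bv=-M^{-1}\Sigma_V^*w+O(\sigma)w+O(\sigma)p,\qquad
\bpsi=\Sigma_Q^*p+O(1)w+O(\sigma)p .
\]
Substituting into \eqref{eq:out}, we obtain
\[
w^+=E_Aw+O(\sigma)w+O(\sigma)p,\qquad
p^+=(I-\sigma\Sigma_Q\Sigma_Q^*)p+O(\sigma)w+O(\sigma^2)p .
\]
By Lemma~\ref{lem:rep}, $\Sigma_Q\Sigma_Q^*$ is self-adjoint with spectrum in
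$[c_1,C]$, for a local constant $c_1>0$. Hence, for small $\sigma$, we have the
componentwise inequality
\begin{equation}\label{eq:two}
\begin{pmatrix}|w^+|_a\\|p^+|_s\end{pmatrix}\le
\begin{pmatrix}\delta+C\sigma&C\sigma\\C\sigma&1-c_1\sigma+C\sigma^2\end{pmatrix}
\begin{pmatrix}|w|_a\\|p|_s\end{pmatrix}.
\end{equation}
Subtract this matrix from $(1-c_1\sigma/2)I$. For small $\sigma$, the difference
has diagonal entries at least $(1-\delta)/2$ and $c_1\sigma/4$. It is therefore
positive semidefinite once $\sigma\le(1-\delta)c_1/(8C^2)$. The matrix in
\eqref{eq:two} is symmetric with nonnegative entries, so its norm is its largest
eigenvalue, which is at most $1-c_1\sigma/2$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:norm}, $\tn{e}\simeq\|\nabla u\|+\|\nabla p\|_{H^{-1}}$. If
$\beta_\Omega$ is the inf-sup constant of $\Omega$, then
$\inf_c\|p-c\|\le\beta_\Omega^{-1}\|\nabla p\|_{H^{-1}}$. The $L^2$ pressure error
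therefore decays at the same rate, and $\beta_\Omega$ affects only the prefactor.
In particular, the rate bound is uniform over channels of any length, and over
domains with any number of obstacles, as long as the constants in
{\rm(A1)--(A3)} stay bounded.
\end{remark}

\section{The V-cycle with an exact coarsest-grid solve}\label{sec:exact}

We now take $\sigma_0=1$. The coarsest pressure is then no longer updated slowly,
and must be analysed together with the velocity. We consider two alternative
hypotheses:
\begin{itemize}
\item[(H1)] $c_0\ge c_L$ on $\Q_0$, and $\tau\le\tau_*$, where $\tau_*>0$ is a local
constant fixed in the proof of Lemma~\ref{lem:fast};
\item[(H2)] $\nu_1=\nu_2$, \eqref{eq:jac} holds, and $s\le\gamma s_0$ on $\Q_0$ for
a fixed $\gamma<2$.
\end{itemize}
The first condition in (H1) holds for all discretizations of
Section~\ref{sec:disc} when the coarsest level is rediscretized. We take $\tau_*$
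so small that (H1) implies \eqref{eq:jac} with $\kappa=1$. Under (H2), the
constants $c$ and $C$ may also depend on $\gamma$.

\subsection{The cycle without pressure relaxation}

Let $E_0$ be the error-propagation operator for $\sigma_0=1$ and $\sigma=0$. It
changes the pressure only by elements of $\Q_0$. In the variables $(w,p)$, it
therefore maps $\V_L\times(\Q_0/\mathbb{R})$ to itself, and we call this
restriction $F$. Recall that $|\cdot|_s\simeq|\cdot|_0$ on $\Q_0$.

Let $P_0$ be the $a$-orthogonal projection onto $\V_0$, and let $\V_0^\perp$ be its
kernel in $\V_L$. On $\Q_0$, define
\[
Z=(I-P_0)\Gamma,\qquad
\hat s(p,q)=a(P_0\Gamma p,P_0\Gamma q)+c_L(p,q),\qquad n=c_0-c_L .
\]
Then $G_0=P_0\Gamma$, $s(p,q)=\hat s(p,q)+a(Zp,Zq)$ and $s_0=\hat s+n$. Let $F_1$
and $F_2$ be the products of the Jacobi error operators before and after the
coarsest step. They are nonexpansive in $|\cdot|_a$, by \eqref{eq:jac}. On
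$\V_0^\perp$, set $\Theta=I-(I-P_0)F_1F_2$.

Given $(w,p)$ with $p\in\Q_0$, put $x=(I-P_0)F_1w-Zp$. The coarsest step
\eqref{eq:coarse} computes $v=-P_0F_1w$ and solves
$s_0(\psi,q)=\hat s(p,q)-a(x,Zq)$ for all $q\in\Q_0$. It produces the pressure
$p^+=p-\psi$ and replaces $F_1w$ by $x+Zp^+$. Thus, $F$ is the composition of the
bounded maps $(w,p)\mapsto(x,p)$ and $(x,p)\mapsto(F_2(x+Zp^+),p^+)$. Composing
them in the other order gives the map $\widehat F:(x,p)\mapsto(x^+,p^+)$ on
$\V_0^\perp\times(\Q_0/\mathbb{R})$, where
\begin{equation}\label{eq:fast}
s_0(p^+,q)=a(x,Zq)+n(p,q)\quad\text{for all }q\in\Q_0,\qquad
x^+=x-\Theta(x+Zp^+).
\end{equation}

\begin{lemma}\label{lem:fast}
Under {\rm(H1)} or {\rm(H2)}, $\|F^m\|\le C\rho^m$ for all $m\ge0$, where
$\rho=1-c<1$.
\end{lemma}

\begin{proof}
It suffices to prove the bound for $\widehat F$.

\emph{Hypothesis {\rm(H1)}.} Let $\Sigma$ be $\Sigma_V$ with the coarsest step
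omitted. As in \eqref{eq:s1}, the product of the Jacobi sweeps has the form
$F_1F_2=I-\tau\Sigma(I+\tau N)^{-1}\Sigma^*$. Here, $N$ is strictly triangular in
the order of these sweeps, and $\|N\|\lesssim1$ by \eqref{eq:ia}. For
$x\in\V_0^\perp$, we have $|\Sigma^*x|=|\Sigma_V^*x|\simeq|x|_a$. Hence,
$R=(I-P_0)\Sigma\Sigma^*$ is self-adjoint on $\V_0^\perp$, with spectrum between two
positive local constants. For $\tau$ below a local constant, it follows that
\begin{equation}\label{eq:theta}
\|\Theta\|\lesssim\tau,\qquad\Theta^{-1}=\tau^{-1}R^{-1}+H,\qquad\|H\|\le C_H,
\end{equation}
where $C_H\ge1$ is local. Put $\eta=1/(6C_H)$.

We complexify the spaces and bound the resolvent of $\widehat F$ for
$|\lambda|\ge1$. Let $(\lambda-\widehat F)(x,p)=(f,g)$, and write $y=p^+$. Then
$p=(y+g)/\lambda$, and \eqref{eq:fast} becomes
\begin{align}
(\lambda-1)x+\Theta(x+Zy)&=f,\label{eq:r1}\\
\hat s(y,q)+(1-\lambda^{-1})\,n(y,q)-a(x,Zq)&=\lambda^{-1}n(g,q)
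\qquad\text{for all }q\in\Q_0.\label{eq:r2}
\end{align}
We show that $|x|_a+|y|_0\le C(|f|_a+|g|_0)$, in two cases.
\begin{enumerate}
\item Let $|\lambda-1|\ge\eta$. Then
$\operatorname{Re}(1-\lambda^{-1})\ge\frac12|1-\lambda^{-1}|^2\ge\eta^2/8$. Since
$n\ge0$, taking $q=y$ in \eqref{eq:r2} gives $|y|_0\lesssim|x|_a+|g|_0$. By
\eqref{eq:r1} and \eqref{eq:theta},
$|x|_a\lesssim|f|_a+\tau(|x|_a+|g|_0)$. We fix $\tau_*$ so small that the term
$\tau|x|_a$ can be absorbed on the left, which proves the bound.

\item Let $|\lambda-1|\le\eta$. Apply $\Theta^{-1}$ to \eqref{eq:r1}, test with $x$,
and eliminate $a(Zy,x)$ using the conjugate of \eqref{eq:r2} with $q=y$. This gives
\[
(\lambda-1)\,a(\Theta^{-1}x,x)+|x|_a^2+\hat s(y,y)+(1-\bar\lambda^{-1})\,n(y,y)
=a(\Theta^{-1}f,x)+\bar\lambda^{-1}n(y,g).
\]
Multiply by $1+\bar\lambda$ and take real parts. We have
$\operatorname{Re}(1+\bar\lambda)\ge1$, and
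\begin{align*}
\operatorname{Re}\big((1+\bar\lambda)(\lambda-1)\big)&=|\lambda|^2-1\ge0,\\
\operatorname{Re}\big((1+\bar\lambda)(1-\bar\lambda^{-1})\big)
&=(1-|\lambda|^{-2})\operatorname{Re}\lambda\ge0 .
\end{align*}
The terms containing $R^{-1}$ and $n(y,y)$ may therefore be dropped. The term
containing $H$ has modulus at most $3\eta C_H|x|_a^2=\frac12|x|_a^2$. Thus,
\[
\tfrac12|x|_a^2+\hat s(y,y)\le C(|f|_a+|g|_0)(|x|_a+|y|_0).
\]
In addition, \eqref{eq:r1} gives $|Zy|_a\le C(|x|_a+|f|_a)$. Since
$|y|_0^2\simeq\hat s(y,y)+|Zy|_a^2$, the bound follows from Young's inequality.
\end{enumerate}
The resolvent is thus bounded for $|\lambda|\ge1$, say by $C_R\ge1$. By a Neumann
series, it is bounded by $2C_R$ for $|\lambda|\ge\rho=1-1/(2C_R)$. Cauchy's formula
on the circle $|\lambda|=\rho$ gives $\|\widehat F^m\|\le2C_R\rho^{m+1}$.

\emph{Hypothesis {\rm(H2)}.} Now $F_2=F_1^*$ and $E_A=F_1^*(I-P_0)F_1$. By
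Lemma~\ref{lem:poisson}, $\Theta$ is self-adjoint with spectrum in $[1-\delta,1]$.
Thus, $\Xi=\Theta^{-1}-I$ is bounded and positive semidefinite, and we write
$|x|_\Xi^2=a(\Xi x,x)$. We use an energy of the type introduced in \cite{BPV}.

Along an orbit of \eqref{eq:fast}, pair each $x$ with the pressure $y=p^+$ computed
from it. Consecutive pairs $(x,y)$ and $(x',y')$ satisfy
\[
\Xi(x'-x)=-(x'+Zy),\qquad s_0(\zeta,q)=a(x',Zq)-\hat s(y,q),\qquad\zeta=y'-y .
\]
Test the first equation with $2x'$ and the second with $2y'$. Completing squares
shows that $|x|_\Xi^2+|y|_0^2$ decreases by exactly
\[
\mathcal{D}=|x'-x|_\Xi^2+2\big|x'-\tfrac12Z\zeta\big|_a^2
+\tfrac12\hat s(y+y',y+y')+\big(|\zeta|_0^2-\tfrac12|\zeta|_s^2\big).
\]
Since $\gamma<2$, $C\mathcal{D}$ bounds $|\zeta|_0^2$, and then $|x'|_a^2$,
$\hat s(y,y)$ and $|x|_\Xi^2$. By the first equation, it also bounds $|Zy|_a^2$.
Hence, $\mathcal{D}\ge c(|x|_\Xi^2+|y|_0^2)$, and the energy decays geometrically.
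So does $|x'|_a^2$, because it is at most $C\mathcal{D}$.
\end{proof}

\subsection{Convergence of the full cycle}

\begin{theorem}\label{thm:exact}
Assume {\rm(A1)--(A3)} and $\nu_1+\nu_2\ge1$, and solve the coarsest problem
exactly. Fix $\omega>0$ and $\tau>0$, and assume {\rm(H1)} or {\rm(H2)}. There are
$\sigma_*,c,C>0$, depending only on local constants and on $\omega$ and $\tau$
(and, under {\rm(H2)}, on $\kappa$ and $\gamma$), such that the $V(\nu_1,\nu_2)$
cycle with $0<\sigma\le\sigma_*$ satisfies
\[
\tn{E^me}\le C(1-c\sigma)^m\tn{e}\qquad\text{for all $e$ and all }m\ge0 .
\]
\end{theorem}

\begin{proof}
We first check that \eqref{eq:rep} has a bounded inverse when $\sigma_0=1$ and
$\sigma=0$. In this case, $N_1\bsig\bpsi$ has no components with $j\le j_0$. For
any right-hand side, the $v_j$ with $j\le j_0$ are therefore bounded by
Lemma~\ref{lem:poisson} and triangularity. Row $j_0$ of the second equation then
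bounds $\psi_{j_0}$. After this, the first equation bounds all of $\bv$, and the
second bounds all of $\bpsi$. For small $\sigma$, the solution operator of
\eqref{eq:rep} thus changes by $O(\sigma)$, and $E=E_0+O(\sigma)$.

Write $p=p_0+p_1$, with $p_0\in\Q_0$ and $p_1$ orthogonal to $\Q_0$ in $s$. Suppose
first that $w=0$ and $p_0=0$. The component $j_0$ of $\Sigma_Q^*p_1$ vanishes. For
$\sigma=0$, the solution of \eqref{eq:rep} is therefore $\bv=0$ and
$\bpsi=\Sigma_Q^*p_1$, so $E_0$ leaves this error unchanged. For small $\sigma$, we
have $\bpsi=\Sigma_Q^*p_1+O(\sigma)p_1$, and \eqref{eq:out} gives
\[
p^+=(I-\sigma\Sigma_Q\Sigma_Q^*)p_1+O(\sigma^2)p_1\qquad\text{modulo }\Q_0 .
\]
Hence, $|p_1^+|_s\le(1-c_1\sigma+C\sigma^2)|p_1|_s$ for such errors.

It also follows that $E_0=\operatorname{diag}(F,I)$ in the variables $e_0=(w,p_0)$
and $p_1$. By Lemma~\ref{lem:fast}, the norm
$|e_0|_*=\sup_{m\ge0}\rho^{-m}\tn{F^me_0}$ is equivalent to $\tn{e_0}$, and
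$|Fe_0|_*\le\rho|e_0|_*$. Since $E=E_0+O(\sigma)$, a general error satisfies
\eqref{eq:two} with $|e_0|_*$, $|p_1|_s$ and $\rho$ in place of $|w|_a$, $|p|_s$ and
$\delta$. As in Theorem~\ref{thm:main}, $E$ contracts the norm
$(|e_0|_*^2+|p_1|_s^2)^{1/2}$ by a factor $1-c_1\sigma/2$. This norm is equivalent
to $\tn{e}$.
\end{proof}

Since no constant depends on the number of elements in $\T_0$, the case $L=1$ is a
mesh-independent two-grid theorem.

\begin{remark}\label{rem:div}
Damping the pressure relaxation alone is not always enough with an exact coarsest
solve. Let $\nu_1=\nu_2$, assume \eqref{eq:jac}, and let $c_0=c_L$ on $\Q_0$. Then
\eqref{eq:fast} reads $x^+=(I-\Theta\Lambda)x$, where $\Lambda\ge I$ is self-adjoint
with norm $\gamma_0=\max_{q\in\Q_0/\mathbb{R}}s(q,q)/s_0(q,q)$. The operator
$\Theta\Lambda$ is similar to
$\Lambda^{1/2}\Theta\Lambda^{1/2}\ge(1-\delta)\Lambda$. If $(1-\delta)\gamma_0>2$,
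then $E_0$ has an eigenvalue below $-1$. By continuity, the cycle on this hierarchy
diverges for all sufficiently small $\sigma$.

For example, take the Poisson-stabilized discretization with uniform refinement and
Galerkin coarsening down to level $0$, and suppose that $B_0^T$ annihilates a
nonconstant pressure. Then $\gamma_0$ grows like $4^L$, while $\delta$ does not
depend on {\rm(A3)}. Thus, stability of the coarsest level cannot be dropped from
Theorem~\ref{thm:exact}.
\end{remark}

\subsection{Variants and cost}

The most efficient periodic scheme in \cite{HM} uses two Jacobi sweeps, with weight
$\omega_J$, on the distributed pressure block $B_\ell G_\ell+C_\ell Y_\ell$. With
$\sigma=2\omega\omega_J$, this multiplies $\psi_j$, before it is distributed, by
\[
I-\tfrac12\omega_JW_\ell^{-1}(B_\ell G_\ell+C_\ell Y_\ell).
\]
By \eqref{eq:ib}, \eqref{eq:ic} and \eqref{eq:G}, this operator is $I+O(\sigma)$ in
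$|\cdot|_\ell$. It changes $\bsig$ in \eqref{eq:rep} and \eqref{eq:out} by
$O(\sigma^2)$, so both theorems hold for this scheme with the same proofs.

For $\ell\ge1$, the proofs use $G_\ell$ only through \eqref{eq:G}, and the
commutator $A_\ell G_\ell-B_\ell^TY_\ell$ need not be small. We may therefore take
$G_\ell=0$ or, by \eqref{eq:ib}, $G_\ell=\alpha_1^{-1}D_\ell^{-1}B_\ell^TY_\ell$.
These choices give Uzawa and inexact Braess--Sarazin relaxation, with the sparse
matrix $\alpha_2^{-1}Y_\ell W_\ell^{-1}$ as the approximate inverse of the Schur
complement. Both theorems apply to these schemes. They do not apply to the usual
versions with a diagonal approximate inverse, for which \eqref{eq:im} fails.

A sweep on level $\ell$ involves only the unknowns within a bounded number of layers
of $U_\ell$. The total number of subdivided elements is at most $\#\T_L$. With
rediscretized or Galerkin stabilization and the usual in-place implementation of
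local multigrid, one cycle thus costs a number of operations proportional to
$\#\T_L$, in addition to the solves on $\T_0$.

\section{Conclusion}\label{sec:concl}

We have shown that one sweep of suitably damped distributive Jacobi relaxation gives
a uniformly convergent monolithic V-cycle for the no-slip Stokes equations under
(A1)--(A3), including on locally refined meshes. Theorem~\ref{thm:main} damps the
pressure update on every level, while Theorem~\ref{thm:exact} allows an exact
coarsest solve under (H1) or (H2). The mechanism is the near orthogonality of
distributed pressure corrections from different levels. It survives at boundaries,
on unstructured meshes and on unstable intermediate levels.

The bounds are uniform, but they are not quantitative predictions of the kind that
LFA provides. It remains open whether the LFA-optimal pressure weights give uniform
V-cycle convergence for the rediscretized model problems with no-slip conditions.
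W-cycles, and Gauss--Seidel relaxation of the distributed pressure equation, are
also not covered by the present argument.

\end{document}
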